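# The Price of Travel in Nearly Instance-Optimal Graph Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic bandits in which an agent walks on a constraint graph and receives probabilistic side-observations from an undirected feedback graph. The bounds of Gong and Zhang (2025) have travel terms that are logarithmic in the inverse gap $1/\Delta$, but they do not attain the optimal coefficient $c^*$ of $\log T$. We show that these two properties are incompatible. For Gaussian rewards and $\epsilon\le1$, the best worst-case additive term in a guarantee $(1+\epsilon)c^*\log T+K$ is

$$K=\Theta\Big(\frac{\alpha D\log n}{p_*\Delta\epsilon^2}\Big).$$

Here $n$ is the number of nodes, $\alpha\ge2$ the independence number, $p_*$ the smallest observation probability and $D\ge4$ a bound on the cost of one trip. The characterization concerns instances with $c^*>0$, with $\Delta$ at most a small multiple of $\epsilon$ and $n$ at least polynomially large in the other parameters. The lower bound applies to agents that know both graphs, and it extends to every constant approximation factor. The matching algorithm knows the horizon, the constraint graph and $p_*$. If the observation probabilities are symmetric, it does not need the feedback graph. Unknown asymmetric probabilities can force $K=\Omega(n)$.

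## 1 Introduction

In a stochastic multi-armed bandit, the regret of the best consistent algorithms grows like $c^*\log T$, where $c^*$ is the cost of gathering enough evidence against the suboptimal arms (Lai and Robbins 1985). With side-observations, evidence against one arm can be gathered at another, and $c^*$ is the value of a covering linear program (LP).

Gong and Zhang (2025) combine side-observations with switching constraints. Their agent moves along a graph $G_c$ and observes through a graph $G_r$, as does a drone that follows a route while listening to nearby sensors. Their Theorem 3.2 charges $\mathcal O(\chi Dp_*^{-1}\log(\log T/(p_*\Delta^2)))$ for travel, where $\chi$ is the clique-partition number. Their Theorem 3.3 charges $\mathcal O(D\log(1/\Delta))$ for each node used in exploration. Neither bound has leading coefficient $c^*$.

One might expect to improve the leading coefficient while keeping such a travel term, since movement is negligible to first order in $\log T$. However, a cheap solution of the LP may be spread over many observation points, each of which must be reached. We determine the worst-case cost of this effect.

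**Contributions.** Our first result is a lower bound (Theorem 3.1). Fix any $\epsilon>0$, a small enough $\Delta$ and a polynomially large $n$. There are graphs with $\chi=\alpha$ on which any consistent algorithm with regret at most $(1+\epsilon)c^*\log T$ must visit

$$\Omega\Big(\frac{1+\epsilon}{\epsilon^2}\cdot\frac{\alpha\log n}{p_*\Delta}\Big)$$

distinct nodes. The additive term $K$ must be $D$ times as large. The dependence on the gap is exponentially worse than $\log(1/\Delta)$, even when feedback is deterministic and two cliques cover the graph.

Our second result is an algorithm, PD-GG, that matches this additive term up to a universal constant when $\epsilon\le1$ and $c^*>0$ (Theorem 3.2). For symmetric probabilities it solves the LP by walking, using the observations at each visited node as samples of the unknown matrix. Knowing the feedback graph therefore gives no worst-case advantage in this case. For asymmetric probabilities it can reduce $K$ from $\Omega(n)$ to $\mathcal O(\log n)$ (Theorem 3.3).

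### Related Work

Feedback graphs are due to Mannor and Shamir (2011). Asymptotic LP lower bounds and corresponding algorithms appear in Buccapatnam, Eryilmaz, and Shroff (2014), Wu, György, and Szepesvári (2015), Li et al. (2020) and Atsidakou et al. (2022). The closest finite-time result is that of Marinov, Mohri, and Zimmert (2022). For a known deterministic graph and free switching, they obtain $\mathcal O(c^*\log T)$ plus a refined instance-dependent learning term and a term at least linear in $n$. Our bound is coarser in its dependence on individual gaps. It has leading factor $1+\epsilon$, is logarithmic in $n$, and includes travel.

Agrawal, Hegde, and Teneketzis (1988) show that switching costs leave the asymptotic constant unchanged. Tranos and Proutiere (2021) and Boone and Maillard (2025) study asymptotic lower bounds under navigation constraints. Simchi-Levi and Xu (2019) and Zhang, Johansson, and Li (2022) treat minimax regret with restricted switching and no side-observations. Arora, Marinov, and Mohri (2019) and Cesa-Bianchi et al. (2026) combine feedback graphs with switching costs for adversarial losses. We know of no earlier stochastic lower bound of the above form, in which travel cost and inverse gap multiply in the additive term.

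We borrow several tools. Lemma A.2 is a variant of the lower bound of Klein and Young (2015) on the support of approximate solutions to random packing and covering programs. Our planner adapts the coupled primal-dual sampling of Grigoriadis and Khachiyan (1995), with the product potential of Koufogiannakis and Young (2014). Game dynamics were used for bandit allocation by Degenne, Shao, and Koolen (2020). Our elimination step follows Cohen, Hazan, and Koren (2016), and the pattern of estimating, allocating and then testing follows Lattimore and Szepesvári (2017).

## 2 Problem Formulation

Let $|V|=n\ge2$. The graphs $G_c=(V,E_c)$ and $G_r=(V,E_r)$ are undirected and contain all self-loops, and $G_c$ is connected. The matrix $\mathbf P=(p_{ij})$ has $p_{ij}>0$ exactly when $\{i,j\}\in E_r$, and $p_*$ is its smallest positive entry. We do not assume $p_{ij}=p_{ji}$ unless we say so. Let $\alpha$ be the independence number of $G_r$, and put $\kappa=\alpha/p_*$.

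The agent starts at $s_0$. In round $t$ it moves to a $G_c$-neighbor $s_t$ of $s_{t-1}$. Independently for each $i$, with probability $p_{s_ti}$ it then observes a fresh sample from $\mathcal N(\mu_i,1)$. An instance is a vector $\mu\in[0,1]^V$ with a unique best node $s^*$. Write $\mu^*=\mu_{s^*}$, $\Delta_i=\mu^*-\mu_i$ and $\Delta=\min_{i\ne s^*}\Delta_i$. The regret is

$$\mathcal R_\mu(T)=\mathbb E\sum_{t=1}^T\Delta_{s_t}.$$

Algorithms may be randomized and know $T\ge3$. We write $L=\log T$. An algorithm is *consistent* if its regret is at most $T^{o(1)}$ on every instance.

The cost of a path is the sum of the gaps of the nodes it enters. We let $D\ge1$ bound the cost of a cheapest path between any two nodes. The ordinary diameter of $G_c$ is always such a bound.

The optimal asymptotic coefficient is

$$c^*(\mu)=\min\Big\{\sum_j\Delta_jz_j:\ z\ge0,\ \ \sum_jp_{ji}z_j\ge\frac2{\Delta_i^2}\ \text{ for all } i\ne s^*\Big\}.\tag{1}$$

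It vanishes if $s^*$ is adjacent to every node of $G_r$. Otherwise,

$$2\Delta\le c^*\le2\kappa/\Delta.\tag{2}$$

For the first inequality, a non-neighbor of $s^*$ forces $\sum_{j\ne s^*}z_j\ge2$. For the second, build an independent set in $V\setminus\{s^*\}$ greedily in order of increasing gap, and give each member $j$ weight $2/(p_*\Delta_j^2)$.

For given graphs, call an algorithm *$(\epsilon,K)$-optimal at gap $\Delta$* if

$$\mathcal R_\mu(T)\le(1+\epsilon)c^*(\mu)\log T+K$$

for all $T\ge3$ and all $\mu$ with minimum gap at least $\Delta$ and $c^*(\mu)>0$. All constants hidden by $\mathcal O,\Omega,\Theta$ are universal.

## 3 Methods

**Lower bound.** Our instance contains poor nodes, called targets, and nearly optimal nodes, called stations. Observing every target once by visiting targets costs about $\kappa/2$. Each station has gap $\Delta$ and sees a fraction $q$ of the targets, so observing them from the stations costs about $\Delta/q$. We choose $q$ of order $\Delta/\kappa$, making the stations cheaper by a factor $1+3\epsilon$. For small $\epsilon$, this saving requires nearly even coverage of the targets, which takes about $\log n/(q\epsilon^2)$ different stations. All proofs are in the Appendix.

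**Theorem 3.1** *There is a universal $c_0>0$ with the following property. Let $\epsilon>0$, $p_*\in(0,1]$ and $0<\Delta\le c_0\min\{\epsilon,1/\epsilon\}$. Let $\alpha\ge2$, $D\ge4$ and $n\ge(\alpha D/(p_*\Delta))^{100}$ be integers, and put*

$$\Gamma=\frac{1+\epsilon}{\epsilon^2}\cdot\frac{\alpha\log n}{p_*\Delta}.$$

*There are a tree $G_c$ (with self-loops) on $n$ nodes of diameter at most $D$, a starting node, and a symmetric $\mathbf P$ with smallest positive entry $p_*$ and $\chi(G_r)=\alpha(G_r)=\alpha$, such that the following hold even when $G_c$ and $\mathbf P$ are known.*

*(a) Every algorithm that is $(\epsilon,K)$-optimal at gap $\Delta$ has $K\ge c_0D\Gamma$.*

*(b) There is an instance $\mu$ with minimum gap $\Delta$ on which every consistent algorithm with $\mathcal R_\mu(T)\le(1+\epsilon)c^*(\mu)\log T$ for all large $T$ visits at least $c_0\Gamma$ distinct nodes in expectation, for all large $T$. This remains true under any other constraint graph.*

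The proof of (a) uses a single horizon, which satisfies $\log T\le n$. So for fixed $\epsilon$ and small $\Delta$, it also rules out combining the coefficient $(1+\epsilon)c^*$ with the horizon-dependent travel term in Theorem 3.2 of Gong and Zhang (2025).

**Online planning.** To match this bound, the agent must find a sparse, nearly optimal solution of (1) in few trips. Suppose it has the following data:

- a candidate best node $\hat s$ and the set $U\ne\emptyset$ of its non-neighbors in $G_r$;
- a dominating set $I$ of $G_r$;
- a scale $\gamma>0$ and estimates $\hat\Delta_j\in[\gamma,1]$ for $j\ne\hat s$, with $\hat\Delta_{\hat s}=0$;
- a confidence parameter $h\ge1$.

Put $b_i=2/\hat\Delta_i^2$ for $i\ne\hat s$, and define

$$\hat c=\min\Big\{\hat\Delta^\top z:\ z\ge0,\ \ \sum_jp_{ji}z_j\ge b_i\ \text{ for all } i\in U\Big\}.\tag{3}$$

Then $2\gamma\le\hat c\le\bar c:=2|I|/(p_*\gamma^2)$. Algorithm 1 tests a guess $c$ for $\hat c$. A visit to a poorly covered node reveals, by symmetry, which nodes can observe it. A visit to one of those nodes reveals what else it covers. A small weight on $I$ repairs the remaining deficit. Both algorithms below discard observations made while traveling.

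> **Algorithm 1: Test$(c,\theta)$**
>
> Set $w_j=\gamma/\hat\Delta_j$ and $Y_j=0$ for $j\ne\hat s$. Set $\beta_i=\gamma b_i/c$ and $X_i=0$ for $i\in U$. Let $\theta'=\theta(1-2\theta)$ and $S_\theta=\lceil|I|h/(p_*\gamma\theta^2)\rceil$.
>
> For $t=1,\dots,S_\theta$:
>
> 1. Independently draw $i_t\in U$ with weights $e^{\theta(\beta_i(t-1)-X_i)}$ and $j_t\ne\hat s$ with weights $e^{\theta'Y_j}$.
> 2. Travel to $i_t$ and stay one round. Add $w_j$ to $Y_j$ for every observed $j\ne\hat s$.
> 3. Travel to $j_t$ and stay one round. Add $w_{j_t}$ to $X_i$ for every observed $i\in U$.
> 4. If $X_i<\beta_it-h/\theta$ for some $i\in U$, **reject** and stop.
>
> **Accept** and return $z(S_\theta)$, where, with unit vectors $\mathbf e_j$,
> $$z(t)=\frac{(1+\theta)c}{t}\sum_{u\le t}\frac{\mathbf e_{j_u}}{\hat\Delta_{j_u}}+\frac{2hc}{\theta\gamma p_*t}\mathbf 1_I.$$

**Lemma 3.1** *Let $\mathbf P$ be symmetric and $0<\theta\le1/16$. With probability at least $1-2n^2e^{-h}$, both statements hold.*

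*(a) For every iteration $t$ completed without rejection, $z(t)$ is feasible for (3) and $\hat\Delta^\top z(t)\le(1+\theta+2\theta S_\theta/t)c$.*

*(b) If the test rejects, then $\hat c>(1-4\theta)c$.*

For a power of two $\eta\le1/16$, the procedure **Search$(\eta)$** starts with $\ell=\gamma$. For $\theta=1/16,1/32,\dots,\eta$ in turn, it calls Test$((1+8\theta)\ell,\theta)$ until a call accepts. After each rejection it replaces $\ell$ by $(1+2\theta)\ell$, and aborts if $\ell>\bar c$. It returns the last accepted vector.

**Lemma 3.2** *If every call satisfies the conclusions of Lemma 3.1, then Search$(\eta)$ uses $\mathcal O(S_\eta)$ iterations in total. It returns a feasible $z$ with $\hat\Delta^\top z\le(1+13\eta)\hat c$ and $\|z\|_0\le2S_\eta$.*

**Graph-agnostic algorithm.** Algorithm 2 estimates the gaps with moderate confidence and computes a sparse plan. It then executes the plan once to verify its candidate. Every stage and step uses fresh observations, and an abort starts the next epoch. The constant $C_1$ is universal and sufficiently large.

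> **Algorithm 2: PD-GG**
>
> Input: $G_c$, $p_*$, $T$, $\epsilon\in(0,1]$. Let $\eta$ be the largest power of two not exceeding $\epsilon/256$.
>
> For epoch $m=1,2,\dots$, put $k=2^m$ and $h=h_m=C_1\log(2^knL/(p_*\epsilon))$.
>
> **Step 1 (estimate).** Set $A=V$. For stages $\gamma=2^{-1},\dots,2^{-k}$, stopping as soon as $|A|=1$:
>
> - Let $N=\lceil2h/(\eta\gamma)^2\rceil$. While some node of $A$ has fewer than $N$ observations in this stage, select it, reach it by a path with fewest edges, and stay $\lceil2N/p_*\rceil$ rounds. Abort if a node is selected twice in the stage.
> - For $i\in A$, let $\hat\mu_i$ average its first $N$ observations, and put $\nu=\max_{i\in A}\hat\mu_i$. Remove each $i$ with $\nu-\hat\mu_i>\gamma$, recording $\hat\Delta_i=\min\{1,\nu-\hat\mu_i\}$.
>
> Abort if $|A|>1$. Otherwise write $A=\{\hat s\}$, set $\hat\Delta_{\hat s}=0$, and keep the last $\nu$ and $\gamma$. Let $I$ be the set selected in the first stage. For the rest of the epoch, travel on shortest simple paths for the weights $\hat\Delta$.
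>
> **Step 2 (plan).** Stay $\lceil h/p_*\rceil$ rounds at $\hat s$. Let $U$ consist of the other nodes not observed during this stay. Set $z=0$ if $U=\emptyset$, and $z=$ Search$(\eta)$ otherwise.
>
> **Step 3 (verify).** Put $H=L/(1-7\eta)^2+h/\eta^2$, $N_{\hat s}=\lceil2H/(\eta\gamma)^2\rceil$, and $N_i=\lceil Hb_i\rceil$ for $i\ne\hat s$. Stay $\lceil(1+2\eta)Hz_j\rceil$ rounds at each $j$ with $z_j>0$, then $\lceil2N_{\hat s}/p_*\rceil$ rounds at $\hat s$. Let $\bar\mu_i$ average the first $N_i$ observations of $i$ in this step. Remain at $\hat s$ forever if all these averages exist and
> $$\bar\mu_{\hat s}\ge\nu-2\eta\gamma,\qquad\bar\mu_i\le\nu-(1-4\eta)\hat\Delta_i\quad\text{for all } i\ne\hat s.$$

**Theorem 3.2** *Let $\mathbf P$ be symmetric and $\epsilon\in(0,1]$. On every instance with $c^*>0$, PD-GG satisfies*

$$\mathcal R_\mu(T)\le(1+\epsilon)c^*\log T+\mathcal O\Big(\frac{\alpha D}{p_*\Delta\epsilon^2}\log\frac{n}{p_*\Delta\epsilon}\Big).$$

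*If $c^*=0$, the bound holds with $n\log T$ in place of $n$ inside the last logarithm.*

The algorithm is not given $G_r$, $\alpha$, $\Delta$ or $D$. In the parameter range of Theorem 3.1, the last logarithm is $\mathcal O(\log n)$. The two theorems therefore agree up to a universal constant, simultaneously in all six parameters.

**Graph-aware algorithm.** Symmetry of the probabilities is used only in line 2 of Algorithm 1. If $\mathbf P$ is known, the agent can simulate that line by declaring each $j$ observed with probability $p_{ji_t}$. An agent with neither symmetry nor this knowledge can be exponentially worse off.

**Theorem 3.3** *(a) If $\mathbf P$ is known, the modified algorithm satisfies Theorem 3.2 without symmetry.*

*(b) For all large $n$, there is a family of asymmetric matrices on one feedback graph, with $\alpha=2$ and $p_*=1/20$, such that the following holds for complete $G_c$. If an algorithm is not told the matrix and is $(1,K)$-optimal at gap $1/90$ for every member of the family, then $K=\Omega(n)$.*

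**Scope.** The lower bounds are worst-case over graphs, and particular graphs may allow smaller additive terms. We do not claim a matching upper bound as $\epsilon\to\infty$. The horizon used in Theorem 3.1(a) is very long: $\log T=\Omega(D\log n/(\Delta\epsilon^3))$ for $\epsilon\le1$. Its proof shows that travel keeps the regret above $(1+2\epsilon)c^*\log T$ from a polynomial horizon (for fixed $\epsilon$) up to that one, unless the regret is polynomial in $T$ on another instance.

## Appendix

### A. Proof of Theorem 3.1

Define the *exposure* of node $i$ as $E_i=\sum_{t\le T}p_{s_ti}$. We need a high-probability form of the Lai–Robbins change of measure.

**Lemma A.1** *Let $\mu^*=1/2$, $\mu_i=0$ and $0<\Delta\le\theta\le1/90$. Obtain $\mu^i$ from $\mu$ by raising the mean of $i$ to $1/2+\Delta$. If $T\ge16L/p_*$, then*

$$\mathbb P_\mu\big(E_i<8(1-10\theta)L\big)\le T^{-\theta^2}+\frac{2\mathcal R_{\mu^i}(T)}{\Delta T^\theta}.$$

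*Proof.* Call the event $F$. Put $\delta=1/2+\Delta$ and $\Lambda=d\mathbb P_\mu/d\mathbb P_{\mu^i}$. Each observation $X$ of $i$ multiplies $\Lambda$ by $e^{\delta^2/2-\delta X}$. Under $\mu$, the $\theta$-th moment of this factor is $e^u$, where

$$u=\theta(1+\theta)\delta^2/2\le\theta e^{5\theta}/8\le\theta.$$

Let $\psi=e^u-1\le u(1+u)\le\theta e^{6\theta}/8$. Given $s_t$, round $t$ multiplies $\Lambda^\theta$ by a factor of mean $1+p_{s_ti}\psi\le e^{p_{s_ti}\psi}$. Hence $\mathbb E_\mu[\Lambda^\theta e^{-\psi E_i}]\le1$.

We have $e^{6\theta}(1-10\theta)\le e^{-4\theta}\le1-2\theta$. Thus $\Lambda^\theta e^{-\psi E_i}\ge T^{\theta^2}$ on $F\cap\{\Lambda>T^{1-\theta}\}$, and this event has probability at most $T^{-\theta^2}$.

The rest of $F$ has probability at most $T^{1-\theta}\mathbb P_{\mu^i}(F)$. On $F$ the agent spends at most $8L/p_*\le T/2$ rounds at $i$. Therefore $\mathcal R_{\mu^i}(T)\ge\mathbb P_{\mu^i}(F)\Delta T/2$, which gives the second term. ∎

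**Parameters.** In the rest of this section, put

$$k=\alpha-1,\quad\lambda=1+3\epsilon,\quad\sigma=1-\frac1\lambda,\quad\theta=\frac\sigma{90},\quad\eta=\frac\sigma9,$$

$$q=\frac{2\lambda p_*\Delta}k,\quad S=\frac{\log n}{64q\sigma^2},\quad m=\lfloor n^{1/8}\rfloor,\quad N=\lfloor\sqrt n\rfloor.$$

Then $S=k\lambda\log n/(1152\epsilon^2p_*\Delta)\ge\Gamma/2304$. For small $c_0$, we have $\Delta\le\theta$ and $q\le1/2$, and $n$ exceeds any prescribed constant. Moreover, each of $D$, $\kappa/\Delta$, $1+\epsilon$, $1/\epsilon$, $1/\theta$ and $1/q$ is at most $n^{1/100}$.

**Lemma A.2** *There are $a_1,\dots,a_N\in\{0,1\}^m$ such that:*

*(i) $\|a_r\|_1\ge(1-\eta)qm$ for every $r$;*

*(ii) every $x\in\mathbb R_{\ge0}^m$ with $\|x\|_0\le S$ satisfies $\langle a_r,x\rangle\le q\|x\|_1/\lambda$ for some $r$.*

*Proof.* Draw the vectors independently from $Q=\mathrm{Bernoulli}(q)^{\otimes m}$. By Chernoff's bound, (i) fails with probability at most $Ne^{-\eta^2qm/2}<1/2$.

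Fix a nonzero $x$ as in (ii), and let $F_x=\{a:\langle a,x\rangle\le q\|x\|_1/\lambda\}$. Obtain $Q'$ from $Q$ by lowering the means on the support of $x$ to $q'=q/\lambda^2$. Markov's inequality gives $Q'(F_x)\ge\sigma$. Since $q-q'\le2q\sigma$,

$$\mathbb E_Q\Big(\frac{dQ'}{dQ}\Big)^2=\Big(1+\frac{(q-q')^2}{q(1-q)}\Big)^{\|x\|_0}\le e^{8q\sigma^2S}=n^{1/8}.$$

By Cauchy–Schwarz, $Q(F_x)\ge\sigma^2n^{-1/8}$.

For $m\ge2$, halfspaces cut out at most $2^{m^2}$ subsets of $\{0,1\}^m$, by the counting theorem in Cover (1965). Hence (ii) fails with probability at most $2^{m^2}\exp(-N\sigma^2n^{-1/8})<1/2$. ∎

**The graphs.** The nodes are a root $o$, stations $1,\dots,m$, and targets $(g,r)$ for $g\le k$ and $r\le N$. All remaining nodes are connectors. The agent starts at $o$.

In $G_c$, each station is joined to $o$ by a private path with $\lfloor D/2\rfloor-1\ge D/5$ internal connectors. Every other node is a leaf attached to $o$. There are enough nodes for this, and the diameter is at most $D$.

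The feedback graph has three kinds of edges, with cliques including their loops:

- All non-targets form a clique with probability $1$.
- For each $g$, the targets $(g,\cdot)$ form a clique with probability $p_*$.
- Station $j$ and target $(g,r)$ are joined with probability $1$ when $(a_r)_j=1$.

These $k+1$ cliques partition $V$. The root together with one target from each group is independent. Thus $\chi(G_r)=\alpha(G_r)=\alpha$.

Let $\mu$ equal $1/2$ at $o$, $1/2-\Delta$ at the stations, and $0$ elsewhere. Both $\mu$ and every $\mu^i$ with $i$ a target have minimum gap $\Delta$ and positive LP value.

Write $c^*=c^*(\mu)$. In (1), the root covers all non-targets at no cost, and each target has demand $8$. Equal weights on the stations and Lemma A.2(i) give

$$c^*\le\frac{8\Delta}{(1-\eta)q}=\frac{4k}{(1-\eta)\lambda p_*}.\tag{4}$$

**Lemma A.3** *Suppose $L\ge2\theta^{-2}\log n$ and $\mathcal R_{\mu^i}(T)\le T^{\theta/2}$ for every target $i$. Under $\mu$, let $R'$ be the sum of the gaps over the rounds spent at stations and targets. Let $\pi$ be the probability that more than $S$ distinct stations are visited. For any constraint graph,*

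$$\mathbb E R'\ge(1+2\epsilon-3\epsilon\pi)c^*L.$$

*Proof.* The hypotheses imply $T\ge16L/p_*$ and make each term in Lemma A.1 at most $n^{-2}$. So with probability at least $1-2/n\ge1-\eta$, every target has exposure at least $8(1-\eta)L$. Work on this event.

Only stations and targets observe targets. Their visit counts divided by $(1-\eta)L$, together with a large weight at $o$, are therefore feasible for (1). Hence $R'\ge(1-\eta)c^*L$.

Suppose also that at most $S$ stations are visited. Let $x$ be the vector of station visit counts, and let $y_g$ count the rounds in target group $g$. Lemma A.2(ii) gives an $r$ such that, for every $g$,

$$8(1-\eta)L\le\langle a_r,x\rangle+p_*y_g\le\frac{2p_*\Delta}k\|x\|_1+p_*y_g.$$

Sum over $g$, divide by $2p_*$, and apply (4):

$$R'=\Delta\|x\|_1+\frac12\sum_gy_g\ge\frac{4k(1-\eta)L}{p_*}\ge(1-\eta)^2\lambda c^*L.$$

In both cases, $R'\ge(1-\eta)^2(\lambda-3\epsilon\mathbf 1\{\text{more than }S\text{ stations}\})c^*L$. Taking expectations gives

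$$\mathbb ER'\ge\big((1-\eta)^3\lambda-3\epsilon\pi\big)c^*L.$$

Finally, $(1-\eta)^3\lambda\ge(1-3\eta)\lambda=1+2\epsilon$. ∎

**Proof of (b).** A consistent algorithm satisfies the hypotheses of Lemma A.3 for large $T$. Its assumed regret bound forces $\pi\ge1/3$. It therefore visits at least $S/3\ge c_0\Gamma$ nodes in expectation.

**Proof of (a).** On our tree, each visited station costs at least $D/10$ on its private connectors. Put $L_0=DS/(30\epsilon c^*)$. Whenever Lemma A.3 applies and $L\le L_0$,

$$\mathcal R_\mu(T)\ge\mathbb ER'+\pi DS/10\ge(1+2\epsilon)c^*L.\tag{5}$$

By (4), $qc^*\le9\Delta$. Since $\epsilon\Delta\le c_0$, for small $c_0$ we obtain

$$L_0\ge\frac{D\log n}{17280\,\epsilon\Delta\sigma^2}\ge4\theta^{-2}\log n.$$

The parameter bounds and (2) also give $L_0\le n$. Take $T=\lfloor e^{L_0}\rfloor$, so that $L_0/2\le L\le L_0$.

If $K>DS$, we are done. Otherwise the guarantee and (2) imply, for every target $i$,

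$$\mathcal R_{\mu^i}(T)\le2(1+\epsilon)\kappa L/\Delta+DS\le n^2\le T^{\theta/2}.$$

Thus (5) applies, and $K\ge\epsilon c^*L\ge DS/60\ge c_0D\Gamma$. ∎

### B. Proofs of Lemmas 3.1 and 3.2

We use Ville's inequality: a nonnegative supermartingale starting at $a$ ever reaches $b$ with probability at most $a/b$.

**Proof of Lemma 3.1(a).** Given $j_t$, the increment of $X_i$ lies in $[0,1]$ and has mean $p_{j_ti}w_{j_t}$. Put $\bar X_i=\sum_{u\le t}p_{j_ui}w_{j_u}$. Since $e^{\theta v}\le1+\theta(1+\theta)v$ on $[0,1]$, the process $\exp(\theta X_i-\theta(1+\theta)\bar X_i)$ is a supermartingale. With probability at least $1-ne^{-h}$, we therefore have $X_i\le(1+\theta)\bar X_i+h/\theta$ for all $i$ and $t$.

If iteration $t$ does not reject, it follows that $(1+\theta)\bar X_i\ge\beta_it-2h/\theta$. The first summand of $z(t)$ thus contributes

$$\frac{(1+\theta)c}{\gamma t}\bar X_i\ge b_i-\frac{2hc}{\theta\gamma t}$$

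to constraint $i$. The second summand supplies the deficit, because $I$ dominates $G_r$. Their costs are $(1+\theta)c$ and at most $2\theta S_\theta c/t$, respectively.

**Proof of Lemma 3.1(b).** Assume $\hat c\le(1-4\theta)c$. We bound the probability of rejection. Put $M_{ij}=p_{ji}w_j$ for $i\in U$ and $j\ne\hat s$. If $\hat z$ solves (3), then $x_j^*=\hat\Delta_j\hat z_j/\hat c$ defines a probability vector on $V\setminus\{\hat s\}$. As $\hat s$ observes no node of $U$, we have $(Mx^*)_i\ge\gamma b_i/\hat c$. Hence

$$\beta_i\le(1-4\theta)(Mx^*)_i\le1.\tag{6}$$

After iteration $t$, define

$$A_t=\sum_{i\in U}e^{\theta(\beta_it-X_i)},\qquad B_t=\sum_{j\ne\hat s}e^{\theta'(Y_j-\langle x^*,Y\rangle)}.$$

Then $B_t\ge1$ and $A_0B_0\le n^2$.

Condition on the first $t-1$ iterations, and let $y$ and $x$ be the laws of $i_t$ and $j_t$. The increment of $X$ has mean $Mx$. By symmetry of $\mathbf P$, the increment of $Y$ has mean $M^\top y$. The inequality $e^{u-v}\le1+u+u^2-v+v^2$ for $u,v\in[0,1]$ gives

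$$\mathbb E\frac{A_t}{A_{t-1}}\le1+\theta(1+\theta)y^\top\beta-\theta(1-\theta)y^\top Mx,$$

$$\mathbb E\frac{B_t}{B_{t-1}}\le1+\theta'(1+\theta')y^\top Mx-\theta'(1-\theta')y^\top Mx^*.$$

The two ratios are conditionally independent, since they use separate draws and separate rounds. The choice of $\theta'$ ensures

$$\theta'(1+\theta')\le\theta(1-\theta),\qquad\theta(1+\theta)(1-4\theta)\le\theta'(1-\theta').$$

By (6), the two expectations have sum at most $2$, and hence product at most $1$. So $A_tB_t$ is a supermartingale. Rejection implies $A_tB_t>e^h$, which has probability at most $n^2e^{-h}$. ∎

**Proof of Lemma 3.2.** A rejection gives $\hat c>(1-4\theta)(1+8\theta)\ell\ge(1+2\theta)\ell$. Thus $\ell\le\hat c$ throughout, and the search does not abort. An acceptance gives

$$\hat c\le\hat\Delta^\top z\le(1+3\theta)(1+8\theta)\ell\le(1+13\theta)\ell.$$

This proves the cost bound. The support has size at most $S_\eta+|I|\le2S_\eta$.

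After an acceptance at level $\theta$, each rejection at level $\theta/2$ multiplies $\ell$ by $1+\theta$. There are therefore at most 13 such rejections. All levels after the first use $\mathcal O(\sum_\theta S_\theta)=\mathcal O(S_\eta)$ iterations.

At the first level, $\theta=1/16$. The guesses $c$ grow by a factor $9/8$ and never exceed $3\hat c/2$. If $c<\hat c/2$, surviving iteration $t$ requires $\hat c\le(17/16+S_\theta/(8t))c$, so $t\le S_\theta c/\hat c$. If $c\ge\hat c/2$, then $S_\theta\le2S_\theta c/\hat c$. Every call thus lasts at most $1+2S_\theta c/\hat c$ iterations. The sum over calls is $\mathcal O(\log(\bar c/\gamma)+S_\theta)=\mathcal O(S_\theta)$. ∎

### C. Proof of Theorem 3.2

We may assume $D\le n$. We analyze epochs as if they were never interrupted at time $T$, which can only increase their total cost. Within a stage or step, the successive observations of a node may be read from a fresh i.i.d. sequence.

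Call an epoch *good* if the following hold for the steps it reaches.

- **(G1)** In Step 1, every stay gives at least $N$ observations of each neighbor of the selected node, and every estimate satisfies $|\hat\mu_i-\mu_i|\le\eta\gamma$ in its stage.
- **(G2)** The set $U$ consists exactly of the non-neighbors of $\hat s$, and every test satisfies the conclusions of Lemma 3.1.
- **(G3)** The verification succeeds.

**Consequences of (G1).** The nodes selected in a stage are distinct and independent in $G_r$, so there are at most $\alpha$ of them. In particular $|I|\le\alpha$. The set $I$ dominates $G_r$, since every node is observed from it.

The best node is never removed, and $|\nu-\mu^*|\le\eta\gamma$. Survivors of a stage have gap at most $(1+2\eta)\gamma\le2\gamma$. Consequently all nodes active at its start have gap at most $4\gamma$, and every executed stage has $\gamma\ge\Delta/4$. Step 1 does not abort if $2^{1-k}<\Delta$. Whenever it does not abort, $\hat s=s^*$ and

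$$(1-2\eta)\hat\Delta_i\le\Delta_i\le(1+2\eta)\hat\Delta_i.\tag{7}$$

Indeed, a node removed at scale $\gamma$ has estimation error at most $2\eta\gamma$ and has $\hat\Delta_i>\gamma$.

**Probability of a bad epoch.** By Chernoff and Gaussian tail bounds, each individual requirement in (G1) fails with probability at most $2e^{-h}$. A neighbor of $\hat s$ is missed in Step 2 with probability at most $e^{-h}$. Lemma 3.1 handles the tests.

Now assume (G1) and (G2). In Step 3, each neighbor of $\hat s$ has expected observation count at least $2N_{\hat s}$, and $N_{\hat s}\ge N_i$. By Lemma 3.2, each $i\in U$ has expected count at least $(1+2\eta)Hb_i$. Chernoff's bound shows that a given count is insufficient with probability at most $e^{-\eta^2H}\le e^{-h}$.

Furthermore, $\mu_{\hat s}\ge\nu-\eta\gamma$, and (7) gives $\mu_i\le\nu-(1-3\eta)\hat\Delta_i$ for $i\ne\hat s$. Each comparison in Step 3 therefore also fails with probability at most $e^{-\eta^2H}$.

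Even in a bad epoch, we have $2^{-k}\le\gamma\le\hat\Delta_j\le1$ for $j\ne\hat s$, and every guess is at most $3\bar c/2$. Each trip takes at most $n$ rounds. The epoch's length and the number of requirements above are thus bounded by a fixed polynomial in $h$ and $2^knL/(p_*\epsilon)$, whose coefficients do not depend on $C_1$. For large $C_1$, conditionally on the past,

$$\text{length of epoch }m\le e^{h_m/5},\qquad\mathbb P(\text{epoch }m\text{ is bad})\le e^{-4h_m/5}.\tag{8}$$

Here the length excludes the final stay after committing.

**Wrong commitments.** Reaching Step 3 with $\hat s\ne s^*$ requires a failure of (G1). Condition on such a history. If $\mu_{\hat s}<\nu-3\eta\gamma$, the comparison for $\hat s$ succeeds with probability at most $e^{-H}\le1/T$.

Otherwise $\mu^*\ge\nu-3\eta\hat\Delta_{s^*}$. The comparison for $s^*$ then requires a downward deviation of at least $(1-7\eta)\hat\Delta_{s^*}$. This has probability at most $e^{-(1-7\eta)^2H}\le1/T$.

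A wrong commitment costs at most $T$, so the total contribution is at most $\sum_me^{-4h_m/5}=\mathcal O(1)$.

**Bad and late epochs.** Let $m^*$ be the first $m\ge1$ with $2^{1-2^m}<\Delta$. Then $2^{m^*}\le2\log_2(2/\Delta)$ and

$$h^*:=h_{m^*}=\mathcal O\Big(\log\frac{nL}{p_*\Delta\epsilon}\Big).$$

A good epoch either aborts at the end of Step 1 or commits to $s^*$. It must commit if $m\ge m^*$. So any epoch after $m^*$ immediately follows a bad epoch. By (8) and $h_{m+1}\le2h_m$, bad epochs and their successors contribute at most $\sum_m2e^{-2h_m/5}=\mathcal O(1)$.

**Good epochs with $m\le m^*$.** The stays in a stage of Step 1 cost $\mathcal O(\kappa h^*/(\eta^2\gamma))$. Summing over stages gives $\mathcal O(\kappa h^*\eta^{-2}\min\{2^k,4/\Delta\})$ per epoch. Summing over $m\le m^*$ gives $\mathcal O(\kappa h^*/(\eta^2\Delta))$.

These stages make $\mathcal O(\alpha h^*)$ trips. Every node other than $s^*$ costs at least $\Delta$, so a cheapest simple path has at most $D/\Delta+1$ edges. A path with fewest edges therefore costs at most $D/\Delta+1$, and the trips cost $\mathcal O(\alpha Dh^*/\Delta)$ in total.

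At most one good epoch reaches Step 2. By (7), each of its subsequent trips costs at most $(1+2\eta)D/(1-2\eta)\le2D$. Stays at $\hat s=s^*$ are free. By Lemma 3.2, the trips, the single rounds in the tests, and the rounding in Step 3 together cost

$$\mathcal O(DS_\eta)=\mathcal O\Big(\frac{\kappa Dh^*}{\Delta\eta^2}\Big).$$

It remains to bound $(1+2\eta)H\sum_j\Delta_jz_j$, which vanishes if $U=\emptyset$. Otherwise, scaling an optimizer of (1) and using (7) gives $\hat c\le(1+2\eta)^2c^*/(1-2\eta)$. By Lemma 3.2, (7) and (2), the remaining cost is at most

$$\frac{(1+2\eta)^4(1+13\eta)}{1-2\eta}\,Hc^*\le e^{53\eta}c^*L+\mathcal O\Big(\frac{\kappa h^*}{\Delta\eta^2}\Big).$$

Since $e^{53\eta}\le1+\epsilon/2$, we have proved

$$\mathcal R_\mu(T)\le\Big(1+\frac\epsilon2\Big)c^*L+B\log\frac{nL}{p_*\Delta\epsilon},\qquad B=\frac{C_2\kappa D}{\Delta\epsilon^2},$$

for a universal $C_2$. This settles the case $c^*=0$.

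If $c^*>0$, then $c^*\ge2\Delta$ by (2). Using $\log L\le L/v+\log v$ with $v=B/(\epsilon\Delta)$ gives

$$B\log L\le\frac\epsilon2c^*L+B\log\frac B{\epsilon\Delta}.$$

As $\alpha,D\le n$, the last logarithm is $\mathcal O(\log(n/(p_*\Delta\epsilon)))$. ∎

### D. Proof of Theorem 3.3

**(a)** The simulated increment of $Y$ has mean $M^\top y$ and is conditionally independent of the increment of $X$. Lemma 3.1 therefore still holds. The remaining arguments use only that $G_r$ is undirected.

**(b)** Take a root $o$, one target $u$, and $m=n-2$ stations, with the agent starting at $o$. Let $G_r$ contain every edge except $\{o,u\}$. All positive probabilities equal $1/20$, except that $p_{Ju}=1$ for one hidden station $J$.

Set $\Delta=1/90$. Let $\mu$ equal $1/2$ at $o$, $1/2-\Delta$ at the stations, and $0$ at $u$. Then $0<c^*(\mu)\le8\Delta$. Assume $K\le n$, take $T=\lfloor e^{m/280}\rfloor$, and draw $J$ uniformly.

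The guarantee and (2) give $\mathcal R_{\mu^u}(T)=\mathcal O(L)$. For large $n$, Lemma A.1 with $\theta=1/90$ shows that $E_u\ge7L$ with probability at least $5/6$ under $\mu$.

Until $J$ is visited, the history can be coupled with the history in which every positive probability is $1/20$. Hence $J$ is among the first $\lfloor m/2\rfloor$ distinct stations visited with probability at most $1/2$.

With probability at least $1/3$, we thus have $E_u\ge7L$ and one of two outcomes:

- The agent visits more than $m/2$ stations, at cost at least $\Delta m/2\ge140\Delta L$.
- The agent never visits $J$. It then needs at least $140L$ rounds away from $o$ to obtain its exposure, again at cost at least $140\Delta L$.

For some $J$, the regret is therefore at least $46\Delta L$. Since $2c^*L\le16\Delta L$, we conclude that $K\ge30\Delta L=\Omega(n)$. ∎
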